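\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Learning Deep Compact Neural Networks\\ with Nearly Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruned network has few parameters, so one hopes to learn it efficiently from few examples. We prove a global guarantee of this kind for deep networks. We consider random pruned and quantized networks with $D$ hidden layers of width $h$, about $s$ connections per neuron, ReLU-type activations, Gaussian inputs and one output. The wiring is unknown. For $(2^D\log h)^C\le s\le h^{1/100}$, a polynomial-time algorithm recovers the wiring and weights of all hidden layers, up to the row signs of the last one, from $(2^D\log h)^C hs^2$ noisy examples. The depth may grow logarithmically with the width. For fixed depth and polylogarithmic $s$, the sample size matches the number of nonzero weights up to logarithmic factors. In general it is larger by a factor of $s$, and we show that statistical query algorithms must pay this factor at every depth in this range.
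\end{abstract}

\section{Introduction}

Pruning and quantization are standard ways of making a deep network cheap to store and evaluate \cite{han}. The resulting model has a short description, and it is natural to ask whether it is also cheap to learn. The obstacle is computational. The learner must discover which connections exist in every layer while observing a single real number per example.

Oymak \cite{oymak} studied this question for one hidden layer. He measured a compact model by its \emph{covering dimension}, which for a sparse network is the number of nonzero weights times a logarithm. He showed that this quantity governs the sample size needed by projected gradient descent, provided the iterations start near the ground truth. His result for deep networks learns one layer given all the others, and replaces the activations by known random signs. That paper closes by asking for data-efficient initialization that exploits the network prior, and for an extension to deep networks with realistic activations, where the hidden layers no longer have independent coordinates.

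In this work, we answer both questions for random pruned and quantized networks. With depth $D$, width $h$ and fan-in $s$, such a network has about $Dhs$ nonzero weights. Ignoring factors polynomial in $2^D\log h$, our results are as follows.

\smallskip
\noindent$\bullet$ \textbf{Global recovery of all layers:} A polynomial-time algorithm finds the hidden weights from $hs^2$ examples. It needs no initial guess and is given none of the wiring.

\noindent$\bullet$ \textbf{Depth does not change the exponents:} The bound holds up to depth $c\log s$. This includes the regime $s^D\gg h$, where each top neuron depends on the whole input through many overlapping paths.

\noindent$\bullet$ \textbf{A matching lower bound:} Our algorithm uses statistical queries of tolerance $(hs^2)^{-1/2}$. With noisy labels, no algorithm making polynomially many queries works at a substantially larger tolerance. In this model of computation, the cost of learning is the covering dimension times the fan-in.

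\subsection{Related Works}

Moment methods give global guarantees for one hidden layer \cite{janzamin,zhong}. For sparse shallow networks, \cite{lasso} studies identifiability under $\ell_1$ regularization, and \cite{fkp} analyzes hard thresholding over an enumeration of activation patterns.

Two works are closest to ours. Arora et al.\ \cite{abgm} learn random sparse deep \emph{generative} models from pairwise correlations followed by graph reconstruction. Our decoding step adapts their idea. They observe an entire layer and assume sparse activations, with fan-in at most $h^{1/(D+1)}$. Sedghi and Anandkumar \cite{sedghi} treat the supervised problem and recover the first layer of a deep sparse network, given at least as many outputs as first-layer neurons. They leave open the higher layers and the case of few outputs. Goel and Panigrahy \cite{goel} also recover the lowest layer, assuming high activation thresholds.

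For dense random networks of constant depth, Daniely et al.\ \cite{dsv} obtain accuracy $\epsilon$ in time $h^{\mathrm{poly}(1/\epsilon)}$ by polynomial approximation, without recovering weights. Recent positive results at larger depth use tree-structured data \cite{ren}, a hierarchy of labels \cite{daniely}, or active queries \cite{tang}. To our knowledge, no earlier efficient algorithm recovers a deep network with unknown wiring from a number of scalar labels nearly linear in its size. Some assumption on the weights is needed, since two hidden layers are already hard in the worst case under Gaussian inputs \cite{cgkm}.

The gap between $s$ and $s^2$ is familiar from sparse PCA \cite{berthet} and sparse single-index models \cite{chenwu}. Our activations have a linear component, so a single sparse neuron is easy, and the hardness comes from assigning coordinates to neurons. Finally, our analysis is in the spirit of Gaussian equivalence for random features \cite{hulu}, and our decoupling argument follows Newman \cite{newman}.

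\section{Problem Statement}

The input is $x\sim\mathcal N(0,I_h)$. The network computes
\[
g_0=z_0=x,\qquad g_\ell=W_\ell z_{\ell-1},\quad z_\ell=\sigma(g_\ell)\quad(1\le\ell\le D),\qquad f(x)=h^{-1/2}o^Tz_D .
\]
We observe $n$ independent pairs $(x,y)$ with $y=f(x)+\zeta$. The noise $\zeta\sim\mathcal N(0,\nu^2)$ is independent of $x$, and $0\le\nu\le1$.

\begin{definition}[Pruned and quantized network]
Let $\xi$ be a symmetric random variable with $\E\xi^2=1$ and fixed finite support $\Ac\subset\R\setminus\{0\}$. The entries of $W_1,\dots,W_D\in\R^{h\times h}$ are independent. Each is a copy of $\xi/\sqrt s$ with probability $s/h$ and is zero otherwise. The vector $o$ is independent of them and uniform on $\{\pm1\}^h$.
\end{definition}

The learner knows $h,s,D,\sigma$ and the law of $\xi$. It \emph{recovers the hidden layers} if, up to relabeling the hidden neurons, it returns $W_1,\dots,W_{D-1}$ exactly and each row of $W_D$ up to sign. For ReLU, flipping a row of $W_D$ changes $f$ only by a linear function of $z_{D-1}$. A final least squares fit absorbs these signs.

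\medskip
\noindent\textbf{Notation:} Set $\Lambda=2^D\log h$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $h^{-K}$, where $K$ is any constant fixed in advance. We take union bounds over $h^{O(1)}$ such events without comment. Constants $c,C$ and those in $O(\cdot)$ depend only on $\sigma,\xi,K$. We write $A\lesssim B$ or $A=\Ot(B)$ if $|A|\le\Lambda^CB$.

Below, $\E$ averages over the data with the weights fixed, and $\E_w$ averages over a random row. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest entry, and $\|\cdot\|_2$ for the $L^2$ norm of a function of $x$. Gaussian variables $\gamma,\gamma_u$ are independent and standard. A neuron $u$ has weight row $w_u$ with support $S_u$. If $i\in S_u$, then $u$ is a \emph{parent} of $i$ and $i$ is a \emph{child} of $u$. Neurons with a common parent are \emph{siblings}.

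\section{Main Results}

We place the following conditions on the activation.

\begin{assumption}[Activation function]\label{act}
$\sigma$ is Lipschitz and $\sigma'$ has bounded variation. Moreover
\[
\E\sigma(\gamma)=0,\quad \E\sigma(\gamma)^2=1,\quad \sigma_1:=\E[\gamma\sigma(\gamma)]\ne0,\quad\sigma_2:=\E[(\gamma^2-1)\sigma(\gamma)]\neq0 .
\]
\end{assumption}

ReLU, leaky ReLU, softplus, GELU and SiLU all qualify after subtracting the mean and dividing by the standard deviation. Assumption \ref{act} is in force throughout.

\subsection{Global Recovery}

\begin{theorem}\label{main}
There are a constant $C$ and an algorithm running in time polynomial in $h$ and $n$ with the following property. Suppose
\begin{equation}\label{regime}
\Lambda^C\le s\le h^{1/100}
\end{equation}
and $n\ge\Lambda^Chs^2$. With probability at least $1-h^{-1/2}$ over the network, the data and its own randomness, the algorithm recovers the hidden layers and returns a predictor $\hat f$ obeying
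\[
\E(\hat f(x)-f(x))^2\le\Lambda^C\,\frac{h\log n}{n}.
\]
\end{theorem}

The covering dimension of networks with $O(Dhs)$ nonzero weights is $O(Dhs\log h)$ \cite{oymak}. When $D=O(\log\log h)$ and $s$ is polylogarithmic, our sample size matches this up to logarithmic factors. At the other extreme, take $s=h^{1/100}$ and $D=c\log h$ with $c$ small. Then $h^{1.03}$ examples suffice to locate the weights among $Dh^2$ possible positions.

\subsection{Optimality of the Dependence on Fan-in}

A \emph{statistical query} of tolerance $\delta$ is a function $\varphi(x,y)\in[-1,1]$, answered by any number within $\delta$ of $\E\varphi$ \cite{kearns}. Averaging $n$ examples gives tolerance about $n^{-1/2}$. Our recovery procedure accesses the labels through polynomially many queries of tolerance $\Lambda^{-C}(hs^2)^{-1/2}$. This is optimal up to the power of $\Lambda$.

\begin{theorem}\label{lower}
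Suppose $\nu=1$ and $\sigma(t)-\sigma(-t)$ is linear in $t$, as in all the examples above. For every $K$ there is a $C$ such that, under \eqref{regime}, the following holds. There is an oracle of tolerance $\Lambda^C(hs^2)^{-1/2}$ against which every algorithm making at most $h^K$ queries recovers the hidden layers with probability at most $h^{-1/10}$.
\end{theorem}

\section{Recovering Deep Networks Layerwise}

We learn the layers from the bottom up, by correlating the label with products of two neurons that have already been found.

\subsection{Second Moments of Hidden Neurons}

For a hidden neuron $a$ with preactivation $g_a$, define the probes
\[
\phi_a=(g_a^2-\E g_a^2)/\sigma_2,\qquad \phi_a^-=(g_a-\E g_a)/\sigma_1 .
\]
For an input neuron put $\phi_a=\phi_a^-=x_a$. For $a\ne b$, let $\psi_{ab}$ and $\psi^-_{ab}$ be the centered versions of $\phi_a\phi_b$ and $\phi^-_a\phi_b$. Since hidden neurons are dependent, these products can correlate with single neurons. We measure this as follows.

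\begin{definition}[Leakage]
The leakage of a centered function $\psi$ into a set $V$ of neurons is
\[
N_V(\psi)=\Big(\sum_{a\in V}\sum_{r=1}^5\sum_{\pm}\E[\psi\,\sigma(\pm g_a)^r]^2\Big)^{1/2},
\]
with $\sigma$ replaced by the identity for input neurons. We write $N_\ell$ when $V$ is layer $\ell$.
\end{definition}

Leakage does not depend on the signs of the preactivations. For known neurons it can be computed by simulation, without labels. Finally, define
\[
\beta_D=o,\qquad\beta_\ell=W_{\ell+1}^T\beta_{\ell+1},\qquad H_\ell=W_\ell^T\diag(\beta_\ell)W_\ell,\qquad\kappa_\ell=\sigma_2\sigma_1^{D-\ell-1}.
\]

\begin{theorem}[Moment formulas]\label{moments}
Under \eqref{regime}, the following statements hold w.o.p.
\begin{itemize}
\item[(i)] For distinct $i,j$ in layer $\ell\le D-1$ and $\psi\in\{\psi_{ij},\psi^-_{ij}\}$,
\[
\sqrt h\,\E[y\psi]=\kappa_\ell(H_{\ell+1})_{ij}+\Ot(N_\ell(\psi)+s^{-3/2}).
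\]
\item[(ii)] For $i$ in layer $\ell\le D-2$ and $v$ in layer $\ell+1$ that is not a parent of $i$,
\[
\sqrt h\,\E[y\psi_{iv}]=\kappa_\ell(H_{\ell+2}W_{\ell+1})_{vi}+\Ot(N_{\ell+1}(\psi_{iv})+s^{-2}).
\]
\item[(iii)] For $v$ in layer $\ell+1$ and $a\ne v$ in layer $\ell$ or $\ell+1$,
\[
N_{\ell+1}(\psi_{av})\lesssim N_\ell(\psi_{av})+N_{\{a,v\}}(\psi_{av})+s^{-2}.
\]
\item[(iv)] For every neuron $a$ and layer $\ell$,
$\sum_{b\ne a}\big(N_\ell(\psi_{ab})^2+N_\ell(\psi^-_{ab})^2+N_\ell(\psi^-_{ba})^2\big)\lesssim1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
We track the vector of correlations between $\psi$ and the neurons of each layer. A fresh random layer acts on it through the first two Hermite coefficients of $\sigma$. The quadratic coefficient creates a signal at the common parents of the probed neurons, and later layers transport that signal linearly. Dependence within a layer is controlled through the Lipschitz constant alone, so we never count paths back to the input. The full proof is in Appendix \ref{secmom}.
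\end{proof}

\subsection{The Algorithm}

By (i), siblings under a parent $u$ give a moment of size $|\beta_{\ell+1,u}|/s$. This reveals only some of the rows, because $\beta_{\ell+1,u}$ is a random signed sum and can be tiny. We use the neurons found in this way, together with (ii), to read off rows of the product $W_{\ell+2}W_{\ell+1}$. In the Gram matrix of those rows the contributions of different parents are squared, so they no longer cancel.

Set $a_0=\min_{a\in\Ac}|a|\le1$ and $\theta=(a_0/8)^{2D+6}$. Let $\delta_0=\Lambda^{-C'}$ for a large constant $C'$.

\medskip
\noindent\textbf{Decode$(A)$.} The input is a symmetric matrix, whose diagonal is set to zero. For each triple of distinct indices $i_1,i_2,i_3$, let $J$ be the set of $j$ with $|A_{ji_r}|\ge\theta$ for $r=1,2,3$. If $|J|\ge s/32$, output the vector whose $k$th entry is the median of $\{A_{jk}/A_{ji_1}\}_{j\in J}$, rounded to the nearest element of $\{0\}\cup\{a/a':a,a'\in\Ac\}$. Keep one vector from each family of parallel outputs.

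\medskip
The algorithm has stages $\ell=0,\dots,D-1$. Stage $\ell$ starts with $W_1,\dots,W_{\ell-1}$ and with the rows of $W_\ell$ up to sign. A nonadjacent pair $a,b$ is \emph{accepted} if $\psi_{ab},\psi^-_{ab},\psi^-_{ba}$ each have estimated leakage at most $s^{-2}$ into the currently known neurons of layers $\ell$ and $\ell+1$. Leakages and centering constants are computed by simulation to accuracy $h^{-2}$. Each step uses a fresh batch of examples, whose average is denoted by $\hat\E$.

\begin{enumerate}
\item \textbf{Some rows of $W_{\ell+1}$.} For accepted pairs in layer $\ell$ put $A_{ij}=s\sqrt h\,\hat\E[y\psi_{ij}]/\kappa_\ell$, and put $A_{ij}=0$ otherwise. If $\ell\ge1$, then for each $i$ pick a $j$ with $|A_{ij}|\ge\theta$, and flip row $i$ of the estimated $W_\ell$ if $\hat\E[y\psi^-_{ij}]$ and $\hat\E[y\psi_{ij}]$ differ in sign. Run Decode$(A)$ and scale each output so that its largest magnitude is $\max\Ac/\sqrt s$. Call the resulting set of neurons $V$. If $\ell=D-1$, the stage ends here.

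\item \textbf{Parts of rows of $W_{\ell+2}$.} Form the same matrix for pairs in $V$, using $\kappa_{\ell+1}$. Run Decode and normalize its outputs to unit vectors $\alpha_t\in\R^V$.

\item \textbf{All rows of $W_{\ell+1}$.} For each $\alpha_t$ and each $i$ in layer $\ell$, put
\[
R_{ti}=\frac{s\sqrt h}{\kappa_\ell}\sum_{v\in V:\ (i,v)\text{ accepted}}\alpha_{t,v}\,\hat\E[y\psi_{iv}],
\]
and replace entries of magnitude at most $\delta_0$ by zero. Run Decode$(s^{-1}R^TR)$ and scale the outputs as in Step 1.
\end{enumerate}

Let $\hat g_D$ be the recovered top preactivations. Using the remaining $n/2$ examples, we obtain $\hat f$ by least squares on the $2h$ features $(\sigma(\hat g_D),\sigma(-\hat g_D))$, with coefficients in the unit ball.

\section{Conclusions}

We showed that deep random pruned and quantized networks can be learned globally and efficiently from $\Ot(hs^2)$ examples, and that this dependence on $h$ and $s$ is optimal for statistical queries.

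The results are asymptotic, and we have not optimized the constants or the exponent $1/100$. Quantization lets us recover each layer exactly before using it, so continuous weights would require control of errors across layers. It also remains open whether regularized gradient descent achieves the same sample size, and whether noiseless labels allow the extra factor of $s$ to be removed.

{\small
\begin{thebibliography}{99}
\bibitem{abgm} S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
\bibitem{bvh} A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.
\bibitem{berthet} Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
\bibitem{cgkm} S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
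\bibitem{chenwu} S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{daniely} A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.
\bibitem{dsv} A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
\bibitem{fkp} S. Fridovich-Keil, M. Pilanci. A recovery guarantee for sparse neural networks. arXiv:2509.20323.
\bibitem{goel} S. Goel, R. Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231.
\bibitem{han} S. Han, H. Mao, W. Dally. Deep compression. ICLR, 2016.
\bibitem{houdre} C. Houdr\'e, V. P\'erez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. Ann. Probab., 1995.
\bibitem{hulu} H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.
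\bibitem{janzamin} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473.
\bibitem{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{lasso} G. Li, G. Wang, J. Ding. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267.
\bibitem{newman} C. Newman. Normal fluctuations and the FKG inequalities. Comm. Math. Phys., 1980.
\bibitem{oymak} S. Oymak. Learning compact neural networks with regularization. arXiv:1802.01223.
\bibitem{ren} Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
\bibitem{sedghi} H. Sedghi, A. Anandkumar. Provable methods for training neural networks with sparse connectivity. arXiv:1412.2693.
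\bibitem{tang} J. Tang, Q. Chen, S. Ding, C. Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{zhong} K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
\end{thebibliography}}

\appendix

\section{Proof of main theorem}

\subsection{Proof strategy}

This appendix deduces Theorem \ref{main} from Theorem \ref{moments}. Appendix \ref{secone} analyzes one random layer, Appendix \ref{secmom} proves Theorem \ref{moments}, and Appendix \ref{seclow} proves Theorem \ref{lower}. The constant in \eqref{regime} is chosen last. Hence $h$ is large, and each quantity $\Ot(s^{-1/2})$ below is smaller than any prescribed power of $1/\Lambda$.

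Chernoff bounds show that w.o.p.\ every row and column has between $s/2$ and $2s$ nonzero entries. Also, every row has squared norm $1+\Ot(s^{-1/2})$ and contains an entry of the largest magnitude. If an $h\times h$ matrix has independent symmetric entries of variance $1/h$, bounded by $b$, then its norm exceeds $C+t$ with probability at most $2he^{-t^2/Cb^2}$ \cite[Corollary 3.12]{bvh}. Thus $\|W_\ell\|\le C$ w.o.p., and all $g_\ell,z_\ell$ are $L$-Lipschitz functions of $x$ with $L=C^D\lesssim1$. We use these facts throughout.

\subsection{Properties of the wiring}

\begin{lemma}\label{sprinkle}
Fix a set $I\subset[h]$ of size at most $s^{30}$ and a graph on $[h]$ of maximum degree at most $s^{30}$. Let $S$ be the union of the supports of at most four independent random rows. W.o.p., only $O(1)$ elements of $S$ lie in $I$, lie in two of the supports, or have a neighbor in $S$. If $|I|\le3s$, then w.o.p.\ only $O(1)$ rows of a random layer meet $I$ more than once.
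\end{lemma}

\begin{proof}
All the counts except the one involving neighbors are binomial with mean at most $h^{-1/2}$. For that one, if many elements have a neighbor in $S$, then $S$ contains a forest without isolated vertices on $j$ or $j+1$ vertices, for any given constant $j$. Such a forest on $j$ vertices has at most $j/2$ components, so there are at most $C_j(hs^{30})^{j/2}$ of them. Each lies in $S$ with probability at most $(4s/h)^j$. The product is at most $h^{-j/4}$.
\end{proof}

\begin{lemma}\label{wiring}
With probability $1-h^{-3/4}$, any two neurons are joined by at most two paths of length at most four in the undirected graph of the network. Moreover, in every layer:
\begin{itemize}
\item[(a)] Two rows share at most two coordinates, and two coordinates share at most two rows.
\item[(b)] At most one pair of coordinates of a row lies in a second row.
\item[(c)] A coordinate outside $S_u$ has at most two siblings in $S_u$.
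\item[(d)] Two coordinates have at most two common siblings outside the rows that contain both.
\end{itemize}
\end{lemma}

\begin{proof}
The expected number of connected subgraphs with $j\le12$ vertices and $j+1$ edges is at most $CDs^{13}/h\le h^{-3/4}$. If there are none, every connected subgraph on at most 12 vertices has at most one cycle. This gives the first claim. Statements (a), (c) and (d) are its instances for paths of length two, three and four. A violation of (b) would give two 4-cycles with a common vertex.
\end{proof}

Call a neuron $u$ in layer $\ell$ \emph{strong} if $|\beta_{\ell,u}|\ge(a_0/8)^{D-\ell}$.

\begin{lemma}\label{strong}
W.o.p., $\|\beta_\ell\|_\infty\lesssim1$ for all $\ell$. For $\ell<D$, every neuron in layer $\ell$ has at least $s/16$ strong parents, and every neuron in layer $\ell+1$ has at least $s/16$ strong children.
\end{lemma}

\begin{proof}
The first claim is Hoeffding's inequality over $o$. For the others, we show by downward induction that each layer has at least $h/8$ strong neurons. All top neurons are strong. Since $W_{\ell+1}$ is independent of $\beta_{\ell+1}$, the number of strong parents of a neuron is binomial with mean at least $s/8$, so it is at least $s/16$ w.o.p.

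Now condition on the magnitudes of the entries of $W_{\ell+1}$. The coordinates of $\beta_\ell$ are independent Rademacher sums with standard deviation at least $(a_0/4)(a_0/8)^{D-\ell-1}$. By Paley--Zygmund, each is at least half its standard deviation in magnitude with probability at least $3/16$. Chernoff bounds over the whole layer and over each row support finish the proof.
\end{proof}

\subsection{Correctness of decoding}

\begin{lemma}\label{decode}
Let $W$ satisfy Lemma \ref{wiring}, let $\pi\in\R^h$, and let $A$ be symmetric and indexed by $V\subset[h]$. Suppose every off-diagonal entry is either erased (set to zero) or obeys
\[
\Big|A_{ij}-s\sum_u\pi_uW_{ui}W_{uj}\Big|\le c\theta
\]
for a small constant $c$. Suppose the erased pairs inside each $S_u$ involve $O(1)$ coordinates. Then the outputs of Decode are multiples of distinct rows of $W$ restricted to $V$, each with at least $s/32$ nonzero entries. They include every row with $a_0^2|\pi_u|\ge2\theta$ and $|S_u\cap V|\ge s/16$.
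\end{lemma}

\begin{proof}
If $|A_{ij}|\ge\theta$, then $i,j$ are siblings. Consider a triple with $|J|\ge s/32$. By (d), all but four elements of $J$ lie both in a row containing $i_1,i_2$ and in a row containing $i_1,i_3$. By (a), there are at most four choices of these two rows. For one choice the rows share at least three coordinates, so they are the same row $u$. Thus $S_u$ contains the triple, and $J\subset S_u$ by (c).

Fix $k\in V$. By (b), (c) and the bound on erasures, all but $O(1)$ indices $j\in J$ satisfy
\[
A_{ji_1}=s\pi_uW_{uj}W_{ui_1}\pm c\theta,\qquad A_{jk}=s\pi_uW_{uj}W_{uk}\pm c\theta .
\]
When $k\notin S_u$, an erased entry also satisfies the second equation. Since $|A_{ji_1}|\ge\theta$, these ratios equal $W_{uk}/W_{ui_1}+O(c)$. Hence the rounded median is exact.

Finally, if row $u$ meets the stated conditions, pick a triple in $S_u\cap V$ that avoids the erased pairs and the pair in (b). Then $|J|\ge s/16-O(1)$.
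\end{proof}

\subsection{Proof of Theorem \ref{main}}

\textbf{Sampling errors.} Each statistic is the average of $y\psi$, where $\psi$ is a centered product of a probe and a combination of probes from one layer with coefficient norm at most one. After the cutoff described in Appendix \ref{secone}, both factors are centered and $\Ot(1)$-Lipschitz. Also $f$ is $L$-Lipschitz, and $|\E f|\lesssim1$ by Hoeffding's inequality over $o$ and Lemma \ref{regular}. Thus $|y\psi|\lesssim1$ except with probability $h^{-\omega(1)}$, and clipping at this level changes its mean by $h^{-\omega(1)}$.

Batches of size $\Lambda^Chs^2$ therefore make the sampling error of all entries of $A$ and $R$ at most $\delta_0/2$, w.o.p. So do statistical queries of tolerance $\Lambda^{-C}(hs^2)^{-1/2}$. Simulation errors are negligible on this scale.

\medskip
\noindent\textbf{Rejected pairs.} Call a pair of neurons in layers at most $k$ \emph{$k$-bad} if it is adjacent, or if one of its three functions has leakage at least $s^{-2}/2$ into layers $k-1$ and $k$ (only layer $0$ when $k=0$). This graph is determined by $W_1,\dots,W_k$. It has degree $\Ot(s^4)$ by Theorem \ref{moments}(iv). Pairs rejected in Step 1 are $\ell$-bad, and pairs rejected in Steps 2 and 3 are $(\ell+1)$-bad.

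Lemma \ref{sprinkle}, applied to $W_{k+1}$, gives the erasure hypothesis of Lemma \ref{decode} in Steps 1 and 2. It also shows that for each $i$ in layer $\ell$ and each $t$ in layer $\ell+2$, only $O(1)$ pairs $(i,v)$ with $v\in S_t$ are rejected.

\medskip
We now argue by induction over the stages. Write $W=W_{\ell+1}$ and $W'=W_{\ell+2}$.

\medskip
\noindent\textbf{Step 1.} By Theorem \ref{moments}(i), Lemma \ref{decode} applies with $\pi=\beta_{\ell+1}$. Hence $V$ consists of true neurons, up to sign, and contains all strong ones. For $\ell=D-1$ this is the entire layer. Every $i$ has a strong parent, so some $j$ has $|A_{ij}|\ge\theta$. By (i), the two moments compared by the algorithm have the same sign when row $i$ is correctly oriented. Flipping the row negates $\psi^-_{ij}$ and fixes $\psi_{ij}$. So $W_\ell$ is now known exactly.

\medskip
\noindent\textbf{Step 2.} By (iii), accepted pairs have leakage $\Ot(s^{-2})$ into all of layer $\ell+1$, including its undiscovered neurons. Hence (i) and Lemma \ref{decode} apply. Up to sign, the vectors $\alpha_t$ are the normalized restrictions to $V$ of distinct rows $w'_t$ of $W'$. Lemma \ref{strong} gives $|S_t\cap V|\ge s/16$, so every strong $t$ appears.

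\medskip
\noindent\textbf{Step 3.} Put $Q=sW'W$, whose entries are $O(1)$ by Lemma \ref{wiring}. Let $\alpha_t^{(i)}$ be $\alpha_t$ with the coordinates rejected for $i$ set to zero. We have $\|\alpha_t\|_\infty=O(s^{-1/2})$, and $\alpha_t$ has at most $2s$ nonzero entries. By (ii) and (iii), the population value of $R_{ti}$ is
\[
\sum_{t'}\beta_{\ell+2,t'}\langle w'_{t'},\alpha_t^{(i)}\rangle Q_{t'i}+\Ot(s^{-1/2}).
\]
The term $t'=t$ equals $p_tQ_{ti}+\Ot(1/s)$, where $p_t=\beta_{\ell+2,t}\langle w'_t,\alpha_t\rangle$. Any other nonzero term is $\Ot(1/s)$ and gives a path $t,v,t',u,i$. Here $v\ne u$ because $v$ is not a parent of $i$. There are at most two such paths.

Hence $R_{ti}=p_tQ_{ti}\pm\delta_0$ before thresholding. Afterwards the error is at most $2\delta_0$, and $R_{ti}=0$ whenever $Q_{ti}=0$.

For $i\ne j$, expand $\sum_tp_t^2Q_{ti}Q_{tj}$ over a parent $u$ of $i$ and a parent $u'$ of $j$. At most $4s$ nonzero terms have $u=u'$. At most two have $u\ne u'$, since each gives a path $i,u,t,u',j$. Therefore
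\[
s^{-1}(R^TR)_{ij}=s\sum_u\pi_uW_{ui}W_{uj}+\Ot(\delta_0+1/s),\qquad \pi_u=\sum_tp_t^2(W'_{tu})^2 .
\]
The error is at most $c\theta$ if $C'$ is large. A strong $t$ has $|p_t|\ge(a_0/8)^Da_0/4$, and every $u$ has at least $s/16$ strong parents. Thus $a_0^2\pi_u\ge2\theta$ for \emph{every} $u$. Lemma \ref{decode} returns all rows of $W$, which completes the induction.

\medskip
\noindent\textbf{Output layer.} Let $\Phi(x)\in\R^{2h}$ be the feature vector. Then $f$ is a linear function of $\Phi$ with a unit coefficient vector. By optimality of the fit, the empirical mean of $(\hat f-f)^2$ is at most $O(1/n)$ times the squared norm of the noise projected onto a space of dimension $2h$. This is $O(h/n)$ w.o.p.

Choose $B=\Ot(h\log n)$ so that $\E[\|\Phi\|^2;\|\Phi\|^2>B]\le1/n$. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical means of $\Phi\Phi^T1\{\|\Phi\|^2\le B\}$, and put $\lambda=CB\log h/n$. The matrix Chernoff bound \cite{tropp} states that an average of $m$ independent positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $b$, dominates $I/2$ except with probability $de^{-m/8b}$. After whitening by $\Sigma+\lambda I$, it gives $\Sigma\preceq2\hat\Sigma+\lambda I$ w.o.p. The coefficient error has norm at most two, so the risk bound follows. All steps take polynomial time. \qed

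\section{Correlations across one random layer}\label{secone}

Throughout this appendix, $z=z(x)\in\R^h$ is a fixed $L$-Lipschitz layer with $|\E z_a|+|\Var z_a-1|\le1/2$ for all $a$. Lemma \ref{regular} verifies this for the network. For a row $w$, put
\[
\bar\mu(w)=\sum_aw_a\E z_a,\qquad\bar v(w)=\sum_aw_a^2\Var z_a,\qquad\delta(w)=|\bar\mu(w)|+|\bar v(w)-1| .
\]
The row is \emph{normal} if it has between $s/2$ and $2s$ nonzero entries and $\delta(w)\le1/2$. It is \emph{typical} if moreover $\delta(w)\lesssim s^{-1/2}$.

A \emph{test function} is a centered $\psi$ with $\|\psi\|_2\lesssim1$ and $\|\nabla\psi\|_2\lesssim s$. Let $N$ be its leakage into $z$, and put
\[
\mathbf c=\E[\psi z],\qquad M=\E[\psi zz^T],\qquad P=\max_{r\le3}\ \max_{a_1,\dots,a_r}|\E[\psi z_{a_1}\cdots z_{a_r}]| .
\]
Observe that $\|\mathbf c\|$ and $(\sum_aM_{aa}^2)^{1/2}$ are at most $N$, while $\|\mathbf c\|_\infty,\|M\|_\infty\le P\lesssim1$.

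\subsection{Gaussian and Fourier estimates}

\begin{lemma}\label{bessel}
Let $e,e'$ be centered $B$-Lipschitz maps from $\R^h$ to $\mathbb C^m$. For every $\Psi\in L^2$,
\[
\|\E[\Psi e]\|\le B\|\Psi\|_2,\qquad\|\E[\Psi ee'^T]\|_F\le2B^2\|\Psi\|_2+B^2\sqrt m\,|\E\Psi| .
\]
If $g$ is $B$-Lipschitz, $G$ acts entrywise and $\E\Psi=0$, then $\|\E[\Psi G(g)]\|\le B\|\Psi\|_2\max_u\|G'(g_u)\|_2$.
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality $\Var F\le\E\|\nabla F\|^2$ gives $\Var(\alpha^Te)\le B^2\|\alpha\|^2$, and likewise $\Var(\alpha^TG(g))\le B^2\sum_u|\alpha_u|^2\|G'(g_u)\|_2^2$. Applying it twice gives
\[
\Var(e^TAe')\le2B^2(\E\|Ae'\|^2+\E\|A^Te\|^2)\le4B^4\|A\|_F^2 .
\]
The claims follow by duality, using $\|\E[ee'^T]\|\le B^2$.
\end{proof}

\begin{lemma}\label{char}
Let $m_a(\lambda)=\E e^{\ii\lambda z_a}$ and $d(\omega)=\exp(-\min\{\omega^2,s\}/\Lambda^C)$. Let $w$ be normal, and obtain $S'$ by deleting $O(1)$ elements from its support. Then $\Pi(\omega)=\prod_{a\in S'}m_a(\omega w_a)$ obeys
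\[
|\Pi(\omega)|\le d(\omega),\qquad\big|\Pi(\omega)-e^{\ii\omega\bar\mu(w)-\omega^2\bar v(w)/2}\big|\lesssim s^{-1/2}(1+|\omega|)^3d(\omega).
\]
\end{lemma}

\begin{proof}
By Gaussian isoperimetry \cite{ledoux}, $z_a$ has the law of $G(\gamma)$ for a nondecreasing $L$-Lipschitz function $G$. Clipping $\gamma$ at $t_0=C\sqrt{\log2L}$ changes $G(\gamma)$ by at most $1/10$ in $L^2$. Since $\Var z_a\ge1/2$, the interval $G([-t_0,t_0])$ has length at least one. On that interval the law of $z_a$ dominates $e^{-t_0^2/2}/(3L)$ times Lebesgue measure. So the law has a uniform component of weight $\Lambda^{-C}$, and
\[
|m_a(\lambda)|\le1-\min\{\lambda^2,1\}/\Lambda^C .
\]
This proves the first bound. The characteristic function of the Gaussian with the same mean and variance obeys this inequality too, and differs from $m_a$ by $\Ot(|\lambda|^3)$. Replace the factors one at a time. Restoring the deleted elements then changes the mean and variance by $O(s^{-1/2})$.
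\end{proof}

Call $\chi$ \emph{tame} if it is a polynomial of degree at most five in $t,\sigma(t),\sigma(-t)$ with bounded coefficients. Set $\chi_1=\E[\gamma\chi(\gamma)]$ and $\chi_2=\E[(\gamma^2-1)\chi(\gamma)]$.

For a normal row, $w^Tz$ has bounded mean and is $CL$-Lipschitz. Multiplying $\chi$ by a smooth cutoff at $L\log h$ therefore changes $\chi(w^Tz)$ and $\chi'(w^Tz)$ by $h^{-\omega(1)}$ in each fixed $L^q$ norm. We make this cutoff without further comment. Then $\chi$, $\chi'$ and the total variation of $\chi'$ are $\Ot(1)$. In particular, $N\lesssim1$ by Lemma \ref{bessel}.

Put $\eps=s^{-4}$ and $\chi^\eps(t)=\E\chi(t+\eps\gamma)$, so that $|\chi-\chi^\eps|\lesssim\eps$. Two integrations by parts give
\[
\chi^\eps(t)=\int\hat\chi(\omega)e^{\ii\omega t}d\omega,\qquad|\hat\chi(\omega)|\lesssim(1+\omega^2)^{-1}e^{-\eps^2\omega^2/2}.
\]
Consequently, for fixed $j\ge2$,
\begin{equation}\label{integrals}
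\int|\hat\chi|\lesssim1,\qquad\int|\hat\chi|(1+|\omega|)^jd(\omega)\,d\omega\lesssim1,\qquad\int|\hat\chi|(1+|\omega|)^jd\omega\lesssim\eps^{1-j}.
\end{equation}

\subsection{Expansion for a few neurons}

Let $x_t=tx+\sqrt{1-t^2}\,x'$, where $x'$ is an independent copy of $x$. For $F,G$ with square integrable gradients, the Gaussian covariance identity \cite{houdre} reads
\begin{equation}\label{cov}
\E[FG]-\E F\,\E G=\int_0^1\E[\nabla F(x)^T\nabla G(x_t)]\,dt .
\end{equation}
Define $\Gamma(F,G)^2=\int_0^1\E|\nabla F(x)^T\nabla G(x_t)|^2dt$, and call $F,G$ \emph{linked} if $\Gamma(F,G)>\tau:=s^{-13}$. Since $\sum_a\Gamma(z_a,G)^2\le L^2\|\nabla G\|_2^2$, each coordinate of $z$ and each test function is linked to at most $s^{30}$ coordinates.

Let $U$ be a set of at most four rows, and let $S$ be the union of their supports. An \emph{exceptional set} is a set $\Ec\subset S$ of size $O(1)$ that contains every element of $S$ lying in two supports, linked to $\psi$, or linked to another element of $S$. By Lemma \ref{sprinkle}, rows independent of $(z,\psi)$ have an exceptional set w.o.p. We may also require it to contain $S\cap I$ for a prescribed set $I$ of size at most $3s$.

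\begin{lemma}\label{local}
Let the rows in $U$ be normal, with exceptional set $\Ec$. Put $g_u=w_u^Tz$ and $\eta_u=\sum_{a\in\Ec}w_{u,a}z_a$. Let $\Xi(t)=\prod_{u\in U}\chi^{(u)}(t_u)$ have tame factors, and set $\Xi_u=\E[\gamma_u\Xi(\gamma)]$ and $\Xi_{uv}=\E[(\gamma_u\gamma_v-1_{u=v})\Xi(\gamma)]$.
\begin{itemize}
\item[(a)] $\E\,\Xi(g)=\prod_u\E\chi^{(u)}(\bar\mu(w_u)+\bar v(w_u)^{1/2}\gamma)+\Ot(s^{-1/2})$.
\item[(b)] If the rows are typical, then
\[
\E[\psi\,\Xi(g)]=\sum_u\Xi_u\E[\psi\eta_u]+\frac12\sum_{u,v}\Xi_{uv}\E[\psi\eta_u\eta_v]+\Ot\big(\|\mathbf c\|_\infty/s+Ps^{-3/2}+s^{-2}\big).
\]
In particular,
\begin{equation}\label{first}
\E[\psi\,\Xi(g)]=\sum_u\Xi_u\E[\psi\eta_u]+\Ot(P/s+s^{-2}).
\end{equation}
\item[(c)] For tame $\chi$, $\|(\chi-\chi^\eps)'(g_u)\|_2\lesssim s^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi$ be either $1$ or $\psi$. Fix $\omega\in\R^U$ and put $\lambda_a=\sum_u\omega_uw_{u,a}$. For $a\in S\setminus\Ec$ and $S'\subset S\setminus\{a\}$, identity \eqref{cov} bounds the covariance of $e^{\ii\lambda_az_a}$ and $\Psi\prod_{b\in S'}e^{\ii\lambda_bz_b}$ by $|\lambda_a|\tau(1+\|\Psi\|_2\sum_b|\lambda_b|)$. Removing these coordinates one at a time yields
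\begin{equation}\label{decouple}
\E[\Psi e^{\ii\omega^Tg}]=\E[\Psi e^{\ii\omega^T\eta}]\prod_u\prod_{a\in S_u\setminus\Ec}m_a(\omega_uw_{u,a})+\Ot\big(s\tau(1+\|\omega\|^2)\big).
\end{equation}
Smooth the factors of $\Xi$, at cost $\Ot(\eps)$, and integrate \eqref{decouple} against their Fourier transforms. By \eqref{integrals}, the last term contributes $\Ot(s\tau/\eps)\le s^{-2}$.

For (a), use $\E e^{\ii\omega^T\eta}=1+\Ot(\|\omega\|s^{-1/2})$ and Lemma \ref{char}.

For (b), expand $e^{\ii\omega^T\eta}$ to third order. Since $|\Ec|=O(1)$, the linear, quadratic, cubic and remainder terms of $\E[\psi e^{\ii\omega^T\eta}]$ are at most $\Ot((1+\|\omega\|)^4)$ times
\[
\|\mathbf c\|_\infty s^{-1/2},\qquad P/s,\qquad Ps^{-3/2},\qquad s^{-2},
\]
respectively. In the last two terms, bound the product in \eqref{decouple} by $\prod_ud(\omega_u)$. In the first two, replace it by $e^{-\|\omega\|^2/2}$, which changes the integrated coefficients by $\Ot(s^{-1/2})$. Gaussian integration by parts identifies these coefficients as $\Xi_u$ and $\Xi_{uv}$, up to $\Ot(\eps)$.

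For (c), we have
\[
|(\chi-\chi^\eps)'(t)|\le\int e^{-(t-r)^2/2\eps^2}|\chi''|(dr)\lesssim1 .
\]
By \eqref{decouple} with $\Psi=1$, uniformly in $r$,
\[
\E e^{-(g_u-r)^2/2\eps^2}\le\eps\int e^{-\eps^2\omega^2/2}|\E e^{\ii\omega g_u}|\,d\omega\lesssim\eps+s\tau\eps^{-2}\lesssim s^{-4}.
\]
Together these give $\E|(\chi-\chi^\eps)'(g_u)|^2\lesssim s^{-4}$.
\end{proof}

\begin{lemma}\label{regular}
W.o.p., every neuron satisfies $|\E z_a|+|\Var z_a-1|\lesssim s^{-1/2}$, and a fresh row is typical. In particular, the expectation of a product of tame functions of at most four distinct preactivations in a layer is within $\Ot(s^{-1/2})$ of its value for independent standard Gaussians.
\end{lemma}

\begin{proof}
Let $\Delta_{\ell,a}=|\E z_{\ell,a}|+|\Var z_{\ell,a}-1|$, and let $\bar\Delta_\ell$ be its root mean square over $a$. Both vanish for $\ell=0$. While $\max_a\Delta_{\ell,a}\le1/2$, Bernstein's inequality gives $\delta(w)\le C(\bar\Delta_\ell+s^{-1/2})\log h$ w.o.p.\ for a fresh row. If the rows are normal, Lemma \ref{local}(a) applied to $\sigma$ and $\sigma^2$ gives
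\[
\Delta_{\ell+1,u}\le C\delta(w_u)+\Ot(s^{-1/2}).
\]
Both $W_{\ell+1}$ and its entrywise square have bounded spectral norm, so $\bar\Delta_{\ell+1}\le C\bar\Delta_\ell+\Ot(s^{-1/2})$. The constants do not depend on $\ell$. Hence $\bar\Delta_\ell\le C^\ell\,\Ot(s^{-1/2})\lesssim s^{-1/2}$, and the provisional hypotheses persist by induction. The last claim is Lemma \ref{local}(a).
\end{proof}

From now on, $z$ satisfies the conclusion of Lemma \ref{regular}.

\subsection{Expansion for a whole layer}

The errors in Lemma \ref{local} are too large to be summed over $h$ neurons. The next lemma shows that they are much smaller for most rows. We allow two row distributions. In both, conditionally on its size, the support is a uniform subset of a fixed set of $m\ge s^3$ coordinates. The nonzero values are either independent copies of $\xi/\sqrt s$, or are fixed in advance in $\Ac/\sqrt s$ for each coordinate.

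\begin{lemma}\label{row}
Let $\chi$ be tame and let $\psi$ be centered with $\|\psi\|_2\lesssim1$. There are numbers $n_a\ge0$ with $(\sum_an_a^2)^{1/2}\lesssim N+s^{-3/2}$ such that, for typical $w$,
\[
\E[\psi\chi^\eps(w^Tz)]=\big(\chi_1+\Ot(s^{-1/2})\big)w^T\mathbf c+\frac{\chi_2}2\sum_aw_a^2M_{aa}+\Ot\Big(s^{-3/2}\sum_{a:\,w_a\ne0}n_a\Big)+\mathcal R(w),
\]
where $\E_w[|\mathcal R(w)|^2;\,w\text{ typical}]\lesssim s^{20}/m^2$.
\end{lemma}

\begin{proof}
Condition on the support size $j\le2s$. Write $e^{\ii\omega w^Tz}=\prod_{t\le j}X_t$, with one factor for each (coordinate, value) pair. Put $m_t=\E X_t$ and $e_t=X_t-m_t$. Grouping the expansion by the first two centered factors gives
\begin{equation}\label{tele}
\prod_tX_t=\prod_tm_t+\sum_te_t\prod_{r\ne t}m_r+\sum_{t<t'}e_te_{t'}\prod_{r<t',\,r\ne t}m_r\prod_{r>t'}X_r .
\end{equation}
Multiply by $\psi$, take expectations, and integrate against $\hat\chi$. The first term vanishes. Define $\mathcal R$ to be the contribution of the third.

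\emph{The third term.} At the cost of a factor two in mean square, we may draw the $j$ pairs independently, since their coordinates are then distinct with probability at least $1/2$. Each possible pair has probability at most $1/m$. The centered factors of all possible pairs form a vector of dimension $O(m)$ with Lipschitz constant $B\lesssim|\omega|/\sqrt s$.

Fix $t<t'$ and put $\Psi=\psi\prod_{r>t'}X_r$, so that $\|\Psi\|_2=\|\psi\|_2$. Averaging over pairs $t$ and $t'$ only, Lemma \ref{bessel} bounds the mean of $|\E[\Psi e_te_{t'}]|^2$ by
\[
\Ot\big(B^4m^{-2}(1+m|\E\Psi|^2)\big).
\]
Telescoping once more and using $\E\psi=0$ gives $|\E\Psi|\le\sum_{r>t'}|\E[\psi e_r\prod_{r'>r}X_{r'}]|$. Each summand has mean square $\Ot(B^2/m)$ by Lemma \ref{bessel}. So the term indexed by $(t,t')$ has root mean square
\[
\Ot\big((B^2+sB^3)/m\big)\lesssim(1+|\omega|)^3/m .
\]
There are $O(s^2)$ terms. Minkowski's inequality and \eqref{integrals} bound the root mean square of $\mathcal R$ by $\Ot(s^2\eps^{-2}/m)=\Ot(s^{10}/m)$.

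\emph{The second term.} Expand $e^{\ii\omega w_az_a}$ to fifth order. The coefficient of $w_a^r\E[\psi z_a^r]/r!$ is
\[
\int\hat\chi(\omega)(\ii\omega)^r\prod_{b\ne a}m_b(\omega w_b)\,d\omega .
\]
By Lemma \ref{char}, this is $\Ot(1)$, and it equals $\chi_r+\Ot(s^{-1/2})$ for $r=1,2$. For $r=1$, restoring the factor $m_a$ makes it independent of $a$. This costs $\Ot(1/s)$, because $|1-m_a(\omega w_a)|\lesssim(1+\omega^2)/s$. So the errors and the terms $r=3,4,5$ total $\Ot(s^{-3/2}\sum_{r\le5}|\E[\psi z_a^r]|)$ for each $a$.

The Taylor remainder $\varrho_\lambda(t)$ of $e^{\ii\lambda t}$ obeys $|\varrho'_\lambda(t)|\le|\lambda|^6|t|^5$. Hence $\|\E[\psi\varrho_\lambda(z)]\|\lesssim|\lambda|^6$ by Lemma \ref{bessel}. The lemma therefore holds with
\[
n_a=\sum_{r\le5}|\E[\psi z_a^r]|+s^{3/2}\sum_{b\in\Ac}\int|\hat\chi(\omega)|\,d(\omega)\,\big|\E[\psi\varrho_{\omega b/\sqrt s}(z_a)]\big|\,d\omega .\qedhere
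\]
\end{proof}

\begin{proposition}[Transfer across a layer]\label{transfer}
Fix a test function $\psi$. Fix a symmetric matrix $M^0$ with zero diagonal and $\|M^0\|_\infty\lesssim1$, supported on $I\times I$ with $|I|\le3s$. Let $W$ be a fresh layer and put $q_u=w_u^TM^0w_u$. W.o.p., for all tame $\chi$,
\[
\Big\|\E[\psi\chi(Wz)]-\chi_1W\mathbf c-\frac{\chi_2}2\Big(q+\frac{\tr M}h\mathbf 1\Big)\Big\|\lesssim\mathcal B:=\frac N{\sqrt s}+\frac{\|M-M^0\|_\infty}s+\frac P{s^{3/2}}+\frac1{s^2}.
\]
\end{proposition}

\begin{proof}
By linearity it suffices to treat finitely many $\chi$. By Lemmas \ref{bessel} and \ref{local}(c), replacing $\chi(Wz)$ by $\chi^\eps(Wz)$ costs $\Ot(s^{-2})$. Let $r(w_u)$ be the $u$th coordinate of the resulting error vector.

Suppose $w$ is typical and has an exceptional set containing its coordinates in $I$. Unlinked coordinates have $|\mathbf c_a|\le\tau$, so
\[
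\E[\psi\eta]=w^T\mathbf c+O(\sqrt s\,\tau),\qquad\E[\psi\eta^2]=w^TM^0w+O(\|M-M^0\|_\infty/s).
\]
Also $|\tr M|/h\le N/\sqrt h$. Lemma \ref{local}(b) gives $|r(w)|\lesssim\mathcal B$. All rows are of this kind w.o.p.

Next apply Lemma \ref{row} with $m=h$. The sum $\sum_aw_a^2M_{aa}$ has mean $\tr M/h$ and variance $O(N^2/(sh))$. Moreover
\[
\E_w(w^T\mathbf c)^2\le\frac{N^2}h,\qquad\E_w(w^TM^0w)^2\lesssim\frac{s^2}{h^2},\qquad\E_w\Big[\Big(\sum_{a:\,w_a\ne0}n_a\Big)^2;\,w\text{ typical}\Big]\le\frac{2s^2}h\sum_an_a^2 .
\]
Thus $\E_w[r(w)^2;\,w\text{ typical}]\lesssim\mathcal B^2/h$. Restricted to rows of the above kind, the variables $r(w_u)^2$ are independent, are bounded by $\Ot(\mathcal B^2)$, and have total mean $\Ot(\mathcal B^2)$. Bernstein's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{moments}}\label{secmom}

We write $\mathbf c_\ell,M_\ell,P_\ell$ for the quantities of Appendix \ref{secone} at layer $\ell$.

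\begin{proposition}\label{deep}
Let $\ell<D$ and $s^{-1/2}\le\rho\le1$. Let $\psi$ and $M^0$ be as in Proposition \ref{transfer} and determined by $W_1,\dots,W_\ell$. Suppose $P_\ell\lesssim\rho$ and $\|M_\ell-M^0\|_\infty\lesssim\rho s^{-1/2}$. Then w.o.p.
\[
\sqrt h\,\E[y\psi]=\frac{\kappa_\ell}2\tr(M^0H_{\ell+1})+\Ot(\delta),\qquad\delta=N_\ell+\rho s^{-3/2}.
\]
\end{proposition}

\begin{proof}
Put $Y_k=N_k+P_k+s^{-3/2}$ and $T_k=|\tr M_k|/\sqrt h\le N_k$. At every layer, \eqref{first} gives
\begin{equation}\label{prec}
P_{k+1}\lesssim N_k/\sqrt s+P_k/s+s^{-2}.
\end{equation}
Proposition \ref{transfer} shows that $\E[\psi\chi(g_{\ell+1})]$ is within $\Ot(\delta)$ of $\chi_2q/2$. By Lemma \ref{sprinkle}, $q$ has $O(1)$ nonzero entries, each $\Ot(\rho/s)$. Taking $\chi(t)=\sigma(\pm t)^r$ and using \eqref{prec}, we obtain
\[
\|\mathbf c_{\ell+1}-\sigma_2q/2\|\lesssim\delta,\qquad Y_{\ell+1}\lesssim\sqrt s\,\delta,\qquad T_{\ell+1}\lesssim\delta .
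\]
For $k>\ell$, apply Proposition \ref{transfer} with $M^0=0$. Its error, and the right side of \eqref{prec}, are $\Ot(Y_k/\sqrt s)$. Hoeffding's inequality over the signs of $W_{k+1}$ gives $|\mathbf 1^TW_{k+1}\mathbf c_k|\lesssim\|\mathbf c_k\|$. Hence, with constants independent of $k$,
\begin{gather*}
Y_{k+1}\le CY_k,\qquad T_{k+1}\le CT_k+\Ot(Y_k/\sqrt s),\\
\|\mathbf c_{k+1}-\sigma_1W_{k+1}\mathbf c_k\|\le CT_k+\Ot(Y_k/\sqrt s).
\end{gather*}
Since $C^D\lesssim1$, iterating gives
\[
\Big\|\mathbf c_D-\frac{\kappa_\ell}2W_D\cdots W_{\ell+2}\,q\Big\|\lesssim\delta .
\]
This error vector is independent of $o$, so its inner product with $o$ is $\Ot(\delta)$ w.o.p. Finally, $\sqrt h\,\E[y\psi]=o^T\mathbf c_D$ and $\beta_{\ell+1}^Tq=\tr(M^0H_{\ell+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
Centered products of boundedly many probes and neurons are test functions. Below, $e_i$ denotes a standard basis vector.

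(i) By Lemma \ref{regular} and the normalization of the probes, $M_\ell$ is entrywise within $\Ot(s^{-1/2})$ of $M^0=e_ie_j^T+e_je_i^T$. Apply Proposition \ref{deep} with $\rho=1$.

(ii) Let $W=W_{\ell+1}$. Lemma \ref{regular} gives $\E[\phi_iz_{\ell,a}]=1_{a=i}+\Ot(s^{-1/2})$. Applying \eqref{first} to the test function $\phi_i$, with $I=\{i\}$, yields
\[
\E[\phi_i\,\Xi(g_{\ell+1})]=\sum_u\Xi_uW_{ui}+\Ot(1/s).
\]
Take $\Xi$ to be $\phi_v$ times at most three neurons of layer $\ell+1$. This gives $\E[\phi_i\phi_v]\lesssim1/s$ and $P_{\ell+1}(\psi_{iv})\lesssim s^{-1/2}$.

Now take $\Xi=\phi_vz_az_b$. Since $W_{vi}=0$, only indices $u\ne v$ contribute. For those, $\Xi_u=\sigma_11_{\{a,b\}=\{u,v\}}+\Ot(s^{-1/2})$. Hence $M_{\ell+1}(\psi_{iv})$ is entrywise within $\Ot(1/s)$ of
\[
M^0=\sigma_1(We_ie_v^T+e_ve_i^TW^T).
\]
This matrix has zero diagonal and is supported on at most $2s+1$ coordinates. Apply Proposition \ref{deep} at layer $\ell+1$ with $\rho=s^{-1/2}$, and use $\sigma_1\kappa_{\ell+1}=\kappa_\ell$.

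(iii) Let $Z$ be a product of at most three neurons of layer $\ell$. Then $\E[\psi_{av}Z]=\E[\phi_a\phi_v(Z-\E Z)]$. If $a$ is in layer $\ell+1$, apply \eqref{first} to the test function $Z-\E Z$ with $\Xi=\phi_a\phi_v$. If $a$ is in layer $\ell$, apply it to the centered version of $\phi_a(Z-\E Z)$ with $\Xi=\phi_v$. In both cases $\Xi$ is even, so all $\Xi_u$ vanish. Thus $P_\ell(\psi_{av})\lesssim1/s$.

The rows of $W_{\ell+1}$ outside $\{a,v\}$ are independent of $\psi_{av}$. Complete them to a fresh layer and apply Proposition \ref{transfer} with $M^0=0$. The leakage into these neurons is $\Ot(N_\ell(\psi_{av})+s^{-2})$, as required.

(iv) Fix $a$, the layer containing $b$, a sign and a power $r$. The expectations in the sum are entries of a matrix $\E[\Psi ee'^T]$. Here $\Psi$ is a probe of $a$, the vector $e$ consists of the probes of a layer, and $e'$ is the centered vector $\sigma(\pm g_\ell)^r$. After the cutoff, both vectors are $\Ot(1)$-Lipschitz. Since $\E\Psi=0$, Lemma \ref{bessel} bounds the Frobenius norm by $\Ot(1)$. Sum over the $O(D)$ choices.
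\end{proof}

\section{Proof of Theorem \ref{lower}}\label{seclow}

Let $z=z_{D-1}$ and $k=\lceil h^{2/5}\rceil$. By assumption, $\chi(t)=\sigma(t)-\sigma_1t$ is even. The first $k$ rows of $W_D$ have disjoint supports except with probability $k^2s^2/h=o(h^{-1/10})$. We condition on this event.

Reveal to the learner all weights except these rows and $o_1,\dots,o_k$. Also reveal $v=\sum_{u\le k}o_uw_u$. Given this information, each coordinate in the support of $v$ is assigned to an independent uniform row $u\le k$. By symmetry of $\xi$, the signs $o_u$ are uniform and independent of the assignment. Let $v^u=o_uw_u$ be the restriction of $v$ to $S_u$. Then
\[
f=f_1+h^{-1/2}F,\qquad F=\sum_{u\le k}o_u\chi(\langle v^u,z\rangle),
\]
where $f_1$ is known. Let $\mathcal V\subset L^2$ be the span of $1$, $\sum_av_az_a$ and $\sum_av_a^2z_a^2$.

\begin{lemma}\label{hide}
Let $\psi\perp\mathcal V$ be determined by the revealed information, with $\|\psi\|_2\le1$. Then $|\E[\psi F]|\lesssim1/s$ w.o.p.
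\end{lemma}

\begin{proof}
Put $G_u=\E[\psi\chi^\eps(\langle v^u,z\rangle)]$. By Hoeffding's inequality over the signs and Lemmas \ref{bessel} and \ref{local}(c), it suffices to show that $\sum_uG_u^2\lesssim s^{-2}$. Before conditioning, each $v^u$ is an ordinary random row. So w.o.p.\ it is typical, and only $O(1)$ of its coordinates are linked to one another.

\emph{Bound on each term.} Let $\tilde\psi$ be the image of $\psi$ under the Ornstein--Uhlenbeck semigroup at time $s^{-2}$. The Hermite expansion gives $\|\nabla\tilde\psi\|_2\le s$, and $|\E[(\psi-\tilde\psi)G]|\le\|\nabla G\|_2/s$ for any $G$. At most $s^{30}$ coordinates are linked to $\tilde\psi$, and each lands in $S_u$ with probability at most $1/k$. Since $s^{30}/k\le h^{-1/10}$, w.o.p.\ only $O(1)$ do. Now \eqref{first} and $\chi_1=0$ give $|G_u|\lesssim1/s$.

\emph{Mean square.} Apply Lemma \ref{row} with $m\ge k$ equal to the support size of $v$. Because $\psi\perp\mathcal V$, the sums $\sum_{a\in S_u}v_a\mathbf c_a$ and $\sum_{a\in S_u}v_a^2M_{aa}$ have mean zero over the assignment. Their variances are $\Ot(1/(sk))$ and $\Ot(1/(s^2k))$, and the first is multiplied by $\Ot(s^{-1/2})$. The term involving $n_a$ has mean square $\Ot(1/(s^2k))$. Finally $s^{20}/k^2\le1/(s^2k)$. Hence $\E_w[G_u^2;\,v^u\text{ typical}]\lesssim1/(s^2k)$.

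\emph{Concentration.} Let $X_u=G_u^2$ if $v^u$ is typical and $G_u^2\le b:=\Lambda^Cs^{-2}$, and let $X_u=0$ otherwise. Let $j=\lceil C\log h\rceil$. On supports of size at most $2s$, the joint law of any $j$ or fewer sets $S_u$ has density at most $(1-1/k)^{-2sj^2}\le2$ with respect to the product of its marginals. Expanding the $j$th power therefore gives
\[
\E_w\Big(\sum_uX_u\Big)^j\le2(k\,\E_wX_1+jb)^j .
\]
Markov's inequality yields $\sum_uX_u\lesssim s^{-2}$ w.o.p.
\end{proof}

We now define the oracle. Take a $(1/s)$-net of the ball of radius $h$ in $\mathcal V$, of size at most $h^4$. Since $\|F\|_2\le h$, some net point $\hat F$ is within $1/s$ of the projection of $F$ onto $\mathcal V$. The oracle answers each query with its expectation under the regression function $f_0=f_1+h^{-1/2}\hat F$ whenever that answer is valid, and answers truthfully otherwise.

Fix the learner's randomness. If the reference answers are always used, the revealed information and the net point determine all queries and the output. Over all net points, there are at most $h^{K+4}$ such queries. For one of them, let $\bar\varphi(x,t)=\E_\zeta\varphi(x,t+\zeta)$. Its first two derivatives in $t$ are bounded by one. With $\psi(x)=\partial_t\bar\varphi(x,f_0(x))$, the true and reference answers differ by
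\[
h^{-1/2}\E[\psi(F-\hat F)]+O(\|F-\hat F\|_2^2/h).
\]
Split $\psi$ into its components in $\mathcal V$ and $\mathcal V^\perp$. The first contributes at most $1/s$ to the expectation. The second contributes $\Ot(1/s)$, simultaneously for all these queries, by Lemma \ref{hide}. Also $\|F-\hat F\|_2^2\le\Var F+1\lesssim k$ by the Poincar\'e inequality, and $k/h\le(hs^2)^{-1/2}$. So w.o.p.\ every reference answer is valid at tolerance $\Ot((hs^2)^{-1/2})$.

The output then belongs to a list of $h^4$ networks fixed by the revealed information. In a successful output, the relabeling of layer $D-1$ is determined by the lower layers, whose rows are distinct w.o.p. Success thus requires $S_1$ to be one of $h^5$ prescribed sets. Each set of size at least $s/2$ has probability at most $k^{-s/2}$. Adding the failure probabilities above proves the theorem. \qed

\end{document}
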